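# The Least Variance of Kendall's Tau in Transelliptical Graphical Models, and the Cost of Splitting the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference for transelliptical graphical models rests on the Hájek projection of Kendall's tau. The variance of this projection depends on an unknown radial law, and existing theory assumes that it is not too small. We minimize it over all radial laws. A constant radius minimizes the whole covariance matrix in the positive semidefinite order, in every even dimension $d$, and in odd dimensions unless the condition number $\kappa$ of the latent correlation matrix exceeds $\sqrt{2^d/(320d)}$. In all cases the covariance is at least $(d+2)(d-2)^2/(d(d-1)^2)$ times that of Pearson's estimator on Gaussian data. This constant is exact for $d=2$ and $d=4$, and asymptotically exact as $d\to\infty$. Consequently, the nondegeneracy assumptions used for edge inference by Xu, Tian and Gu and by Barber and Kolar are redundant for $d\ge3$. We also show that splitting the data into blocks of size $n$ inflates the variance of every linear functional of Kendall's tau by a factor $1+O(\kappa^2/n)$, uniformly in $d\geq 3$ and in the radial law. The order $\kappa^2$ is sharp.

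## 1 Introduction

The transelliptical graphical model (Liu et al., 2012) describes a random vector by a latent correlation matrix $\Sigma$, monotone marginal transformations, and a random radius $\xi$. Its graph is the support of $\Theta=\Sigma^{-1}$. The mean of Kendall's tau depends on $\Sigma$ alone, so $\Theta$ can be estimated without knowing $\xi$.

The variance of Kendall's tau does depend on $\xi$, and this matters twice in the distributed method of Xu, Tian and Gu (2016). Their test statistic is normalized by the variance $\sigma_{jk}^2$ of a Hájek projection, and their Theorem 5.9 assumes that
$$\sigma_{jk}^2\ge\rho_{\min}\|\Theta_{*j}\|_2^2\,\|\Theta_{*k}\|_2^2\tag{1.1}$$
for a constant $\rho_{\min}>0$. Their method also never compares observations held on different machines. This leaves the Hájek projection unchanged and inflates the rest of the Hoeffding decomposition. The smaller the projection, the more is lost by splitting.

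In this paper we ask which radial law makes the projection smallest, and how small it can be. For the uniform law on an ellipse in the plane it vanishes, and using $m$ machines multiplies the variance of Kendall's tau by at least $m$. A direct Cramér–Rao argument does not exclude similar behavior in higher dimensions, because the Fisher information is unbounded over radial laws.

We show that the ellipse is the only degenerate case. For every $\Sigma$, every $\xi$ and all $j\ne k$,
$$\sigma_{jk}^2\ge c_d\big\{\Theta_{jj}\Theta_{kk}+(2+\Sigma_{jk}^2)\Theta_{jk}^2\big\},\qquad c_d=\frac{(d+2)(d-2)^2}{d(d-1)^2}.\tag{1.2}$$
Here $c_2=0$, $c_3=5/12$, $c_4=2/3$, and $c_d$ increases to one. No moment, smoothness or sparsity condition is needed. We also identify the minimizing radial law and find the exact order of the worst-case cost of splitting.

### 1.1 Organization of the Paper

Section 2 discusses related work, and Section 3 sets up the model and the distributed statistics. Section 4 states the main results, which are proved in Section 5. Section 6 treats Gaussian models and their scale mixtures, and Section 7 concludes. The technical lemmas are proved in Appendix A.

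### 1.2 Notation

We write $A_{*j}$ for the $j$-th column of $A$, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|A\|_{\rm off}^2=\sum_{p\ne q}A_{pq}^2$. The largest absolute entry is $\|A\|_{\infty,\infty}$, and the largest column $\ell_1$ norm is $\|A\|_1$. The extreme eigenvalues of $\Sigma$ are $\lambda_{\min}$ and $\lambda_{\max}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$. The vector $U$ is uniform on the unit sphere of $\mathbb R^d$, and $G\sim N(0,I_d)$. A prime denotes an independent copy.

## 2 Related Work

The closest work on inference is that of Xu, Tian and Gu (2016) and Barber and Kolar (2018). Assumption 3.4 of Barber and Kolar requires the covariance of the Hájek projection to dominate a constant $C_{\rm kernel}$ times the covariance of the Kendall kernel. They remark that this condition involves $\xi$ and so cannot be deduced from conditions on $\Sigma$. Our Theorem 4.5 deduces it from their bound on $\kappa$ whenever $d\ge3$.

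Lindskog et al. (2003) showed that the population Kendall's tau does not depend on $\xi$. Dengler (2010) derived formulas for the asymptotic variance of a single coefficient, in particular for bivariate spherical laws. We claim no novelty for evaluations at individual bivariate laws. We know of no earlier minimization of the joint covariance over radial laws, nor of a positive lower bound on it that is uniform over them.

Dümbgen and Nordhausen (2022) studied scatter estimators that use only some of the pairwise differences. Their loss of efficiency is governed by the same two Hoeffding components, and they assess its size by simulation.

Our tools are classical: spherical harmonics and Gegenbauer polynomials (Szegő, 1975), beta–gamma identities, and Wiener chaos. Lemma 5.4 represents signs as Brownian martingales, as in Eldan (2015). It also uses the variance form of the geometric Brascamp–Lieb inequality (compare Carlen and Cordero-Erausquin, 2009).

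## 3 Transelliptical Graphical Models

**Definition 3.1.** Let $d\ge2$, and let $\Sigma$ be a positive definite correlation matrix. We write $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$ if
$$(f_1(X_1),\dots,f_d(X_d))^\top=\xi\,\Sigma^{1/2}U,$$
where the $f_p$ are strictly increasing and $\xi>0$ is independent of $U$.

### 3.1 Kendall's tau and Its Hájek Projection

Let $S_{pq}(X,X')=\operatorname{sign}[(X_p-X_p')(X_q-X_q')]$. Its mean is $\tau_{pq}=(2/\pi)\arcsin\Sigma_{pq}$. The estimator $\widehat\Sigma_{pq}=\sin(\pi\widehat\tau_{pq}/2)$ has influence function
$$M_{pq}(X)=\pi\sqrt{1-\Sigma_{pq}^2}\,\big(\mathbb E[S_{pq}\mid X]-\tau_{pq}\big).$$
For a symmetric matrix $A$, put $W_{pq}=\pi\sqrt{1-\Sigma_{pq}^2}\,A_{pq}$, and define
$$\zeta_1(A;\xi)=\operatorname{Var}\langle A,M\rangle,\qquad \zeta_2(A)=\operatorname{Var}\langle W,S\rangle .$$
The second quantity does not depend on $\xi$ (Lemma 5.1). The variance in (1.1) is
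$$\sigma_{jk}^2=\zeta_1(A^{jk};\xi),\qquad A^{jk}=\tfrac12(\Theta_{*j}\Theta_{*k}^\top+\Theta_{*k}\Theta_{*j}^\top).$$

Our benchmark is Pearson's correlation matrix computed from Gaussian data $Y=\Sigma^{1/2}G$. Its influence function is $R_{pq}=Y_pY_q-\frac12\Sigma_{pq}(Y_p^2+Y_q^2)$. Since $\langle A,R\rangle=Y^\top(A-D)Y$ for a diagonal matrix $D$,
$$V(A):=\operatorname{Var}\langle A,R\rangle=2\|\Sigma^{1/2}(A-D)\Sigma^{1/2}\|_F^2\ge2\lambda_{\min}^2\|A\|_{\rm off}^2.\tag{3.1}$$

### 3.2 Distributed Statistics

Suppose that $N=mn$ independent observations are split evenly over $m$ machines, with $n\ge2$. Let $\widehat\tau^{(l)}$ be the Kendall matrix on machine $l$, and let $\bar\tau$ be the average of these matrices. The linearization of $m^{-1}\sum_l\langle A,\widehat\Sigma^{(l)}-\Sigma\rangle$ is $L_m(A)=\frac12\langle W,\bar\tau-\tau\rangle$. The centralized statistic is $L_1(A)$.

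By Hoeffding (1948), $L_m(A)$ equals $N^{-1}\sum_i\langle A,M(X_i)\rangle$ plus a centered, uncorrelated remainder, and
$$N\operatorname{Var}L_m(A)=\zeta_1+\frac{\zeta_2-2\zeta_1}{2(n-1)}.\tag{3.2}$$

We also recall the test of Xu, Tian and Gu (2016). Machine $l$ computes the CLIME estimator $\widehat\Theta^{(l)}$ of Cai et al. (2011). That is, it minimizes $\sum_{p,q}|\Omega_{pq}|$ subject to $\|\widehat\Sigma^{(l)}\Omega-I\|_{\infty,\infty}\le\lambda$, and symmetrizes by keeping the entry of smaller magnitude in each pair. The master forms
$$\bar\Theta=\frac1m\sum_l\big(2\widehat\Theta^{(l)}-\widehat\Theta^{(l)}\widehat\Sigma^{(l)}\widehat\Theta^{(l)}\big).$$
With $i,i'$ ranging over the observations on machine $l$, let
$$\widehat M^i_{pq}=\pi\cos\Big(\frac\pi2\widehat\tau^{(l)}_{pq}\Big)\Big\{\frac1{n-1}\sum_{i'\ne i}S_{pq}(X_i,X_{i'})-\widehat\tau^{(l)}_{pq}\Big\},\qquad
\widehat\sigma_{jk,l}^2=\frac1n\sum_i\big(\widehat\Theta^{(l)\top}_{*j}\widehat M^i\widehat\Theta^{(l)}_{*k}\big)^2 .$$
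The pivot is $\widehat U_N=(\sqrt N/m)\sum_l(\bar\Theta_{jk}-\Theta_{jk})/\widehat\sigma_{jk,l}$.

## 4 Main Theory

### 4.1 Main Results for the Hájek Projection

We first identify the minimizer. Write $\zeta_1(A;1)$ for the value at a constant radius.

**Theorem 4.1.** Suppose that $d$ is even, or that $\kappa^2\le2^d/(320d)$. Then for every $\xi$ and every symmetric $A$,
$$\zeta_1(A;\xi)\ge\zeta_1(A;1).$$
The inequality is strict unless $\xi$ is constant or $A$ is diagonal. Without any condition on $d$ or $\kappa$, we have $\zeta_1(A;\xi)\ge\zeta_1(A;1)-4^{-d}\zeta_2(A)$.

The next theorem compares every radial law with the Gaussian benchmark.

**Theorem 4.2.** For every $d\ge2$, every $\Sigma$, every $\xi$ and every symmetric $A$,
$$\zeta_1(A;\xi)\ge c_d\,V(A).$$
If $d\in\{2,4\}$ and $\xi$ is constant, equality holds for all $\Sigma$ and $A$.

Theorem 6.1 shows that $c_d$ is also asymptotically best possible.

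**Corollary 4.3.** Inequality (1.2) holds for all $j\ne k$. In particular, if $d\ge3$ and $j\neq k$, then $\sigma_{jk}^2\ge5/12$ and (1.1) holds with $\rho_{\min}=c_d\lambda_{\min}^2$. On the diagonal, $\sigma_{jj}^2\ge4c_d\Theta_{jj}(\Theta_{jj}-1)$.

**Remark 4.4.** By the two theorems, $\zeta_1(A;\xi)=0$ for a nondiagonal $A$ if and only if $d=2$ and $\xi$ is constant. The restriction $j\ne k$ is needed for (1.1): at an isolated node, $\Theta_{*j}=e_j$ and $\sigma_{jj}^2=0$.

### 4.2 Main Results for Distributed Inference

By (3.2), the cost of splitting is determined by $\zeta_2/\zeta_1$.

**Theorem 4.5.** For every $d\ge3$, every $\Sigma$, every $\xi$ and every symmetric $A$,
$$\zeta_2(A)\le\frac{48\pi^2}{c_d}\,\kappa^2\,\zeta_1(A;\xi),\tag{4.1}$$
and therefore
$$\operatorname{Var}L_m(A)\le\Big(1+\frac{24\pi^2\kappa^2}{c_d\,(n-1)}\Big)\operatorname{Var}L_1(A).\tag{4.2}$$
In neither inequality can $\kappa^2$ be replaced by a function that is $o(\kappa^2)$ as $\kappa\to\infty$, even for $A=A^{12}$.

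**Remark 4.6.** Every linear functional of $S$ equals $\langle W,S\rangle$ plus a constant, for some $A$. Hence (4.1) is Assumption 3.4 of Barber and Kolar (2018), with $C_{\rm kernel}=c_d/(48\pi^2\kappa^2)$. That assumption can be deleted from their Theorem 3.5 when $d\ge3$.

Inequality (4.2) concerns variance only. The bias of the local estimators still limits the number of machines in the next theorem.

**Theorem 4.7.** Fix $K$. Consider any sequence of transelliptical models, indexed by $N$, with $d\ge3$, $\|\Theta\|_1\le K$, $\lambda_{\max}\le K$, and at most $s$ nonzero entries in each column of $\Theta$. Take $j\ne k$ and $\lambda=2\pi K\sqrt{\log(dN)/n}$. If $ms\log(dN)=o(\sqrt N)$, then $\widehat U_N\rightsquigarrow N(0,1)$.

Since $\xi$ may change arbitrarily with $N$, the test and its confidence intervals are valid uniformly over all radial laws.

## 5 Proofs of the Main Theory

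Let $a_p=\Sigma^{1/2}e_p$, and define
$$g(z)=\sum_{p\ne q}W_{pq}\operatorname{sign}(a_p^\top z)\operatorname{sign}(a_q^\top z).$$
Then $\langle W,S\rangle=g(\xi U-\xi'U')$. The function $g$ is even and depends only on the direction of $z$. Expand it on the sphere as $g=\sum_{r\ge0}g_r$, where $g_r$ is a spherical harmonic of degree $2r$. The weights $w_r=\mathbb Eg_r(U)^2$ do not involve $\xi$.

Let $P_{2r}$ be the Gegenbauer polynomial of degree $2r$ for the sphere in $\mathbb R^d$, normalized by $P_{2r}(1)=1$. For $t>0$, define
$$\gamma_r(t)=\mathbb E\,P_{2r}\Big(\frac{U^\top(U-tU')}{\|U-tU'\|_2}\Big),\qquad b_r=\gamma_r(1),\qquad \eta_r(t)=\frac{\gamma_r(t)+\gamma_r(1/t)}2-b_r .$$

We need four lemmas. The first separates the roles of $\xi$ and $\Sigma$.

**Lemma 5.1.** We have $\zeta_2(A)=\operatorname{Var}g(G)=\sum_{r\ge1}w_r$, and
$$\zeta_1(A;\xi)=\sum_{r\ge1}w_r\,\mathbb E\big(\mathbb E[\gamma_r(\xi'/\xi)\mid\xi]\big)^2 .$$

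The second contains the main step, part (ii). In even dimensions, that part covers exactly the degrees for which $b_r\neq0$.

**Lemma 5.2.** The following hold for $r\ge1$ and $t>0$.

(i) $b_r=\prod_{i=1}^r\dfrac{d/2-i}{d-2+i}$.

(ii) If $r<d/2$, then $\eta_r(t)\ge0$.

(iii) $|\eta_r(t)|\le r(2r+d-2)\,\eta_1(t)$, and $\eta_1(t)>0$ for $t\ne1$.

**Lemma 5.3.** The projection of $g(G)$ on the second Wiener chaos is $2\langle A,R\rangle$. Moreover, $w_1=4(d+2)V(A)/d$.

**Lemma 5.4.** We have $\zeta_2(A)\le96\pi^2\lambda_{\max}^2\|A\|_{\rm off}^2\le48\pi^2\kappa^2V(A)$.

### 5.1 Proof of Theorem 4.1

Put $\bar\eta_r=\mathbb E\eta_r(\xi'/\xi)$. Since $\xi$ and $\xi'$ are exchangeable, $\mathbb E\gamma_r(\xi'/\xi)=b_r+\bar\eta_r$. Lemma 5.1 and Jensen's inequality give
$$\zeta_1(A;\xi)\ge\sum_{r\ge1}w_r(b_r+\bar\eta_r)^2,\qquad \zeta_1(A;1)=\sum_{r\ge1}w_rb_r^2.\tag{5.1}$$
Hence
$$\zeta_1(A;\xi)-\zeta_1(A;1)\ge w_1\bar\eta_1^2+2\sum_{r\ge1}w_rb_r\bar\eta_r.\tag{5.2}$$
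The first term is positive when $A$ is not diagonal and $\xi$ is not constant, by (3.1) and Lemmas 5.2(iii) and 5.3. It remains to show that the sum is nonnegative.

The terms with $r<d/2$ are nonnegative by Lemma 5.2(i) and (ii). If $d$ is even, then $b_r=0$ for $r\ge d/2$, and we are done.

Now let $d\ge3$ be odd, and put $r_0=(d+1)/2$. In the product for $b_{r_0}$, the first $(d-1)/2$ numerators are positive with average $(d-1)/4$, and the denominators are at least $d-1$. The last factor has modulus $1/(3(d-1))$. The AM–GM inequality gives
$$|b_{r_0}|\le\frac{2^{1-d}}{3(d-1)}\le2^{-d}.\tag{5.3}$$
Let $u_r=r(2r+d-2)|b_r|$. For $r\ge r_0$, we have $(r+1-d/2)(r+d/2)\le r(r+1)$, so
$$\frac{u_{r+1}}{u_r}=\frac{(r+1-d/2)(r+d/2)(r+1)}{(r+d-1)(r+d/2-1)\,r}\le\frac{(r+1)^2}{(r+2)(r+1/2)}\le1 .$$
By Lemma 5.2(iii), the sum in (5.2) is therefore at least $\bar\eta_1(w_1b_1-u_{r_0}\zeta_2)$. Lemmas 5.3 and 5.4 and (5.3) give
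$$w_1b_1\ge\frac{d^2-4}{24\pi^2d(d-1)\kappa^2}\,\zeta_2,\qquad u_{r_0}\le\frac{(d+1)(2d-1)}{3(d-1)}\,2^{-d}.$$
Since $(d+1)(2d-1)\le4(d^2-4)$ for $d\ge3$, the sum is nonnegative when $\kappa^2\le2^d/(32\pi^2d)$. This covers the stated range, as $32\pi^2<320$.

Finally, $|b_r|\le2^{-d}$ for all $r\ge r_0$. Keeping only the terms with $r<d/2$ in the first part of (5.1) gives
$$\zeta_1(A;\xi)\ge\sum_{1\le r<d/2}w_rb_r^2\ge\zeta_1(A;1)-4^{-d}\zeta_2(A).\qquad\square$$

### 5.2 Proofs of Theorem 4.2 and Corollary 4.3

We have $b_1=(d-2)/(2(d-1))\geq 0$ and $\bar\eta_1\ge0$. By (5.1) and Lemma 5.3,
$$\zeta_1(A;\xi)\ge b_1^2w_1=c_dV(A).$$
If $d\in\{2,4\}$, then $b_r=0$ for $r\ge2$, so equality holds at a constant radius. This proves Theorem 4.2.

For the corollary, let $\widetilde Y=\Theta Y$. Then
$$\langle A^{jk},R\rangle=\widetilde Y_j\widetilde Y_k-\tfrac12\Theta_{jk}(Y_j^2+Y_k^2).$$
Since $\operatorname{Cov}(\widetilde Y)=\Theta$ and $\operatorname{Cov}(\widetilde Y,Y)=I$, the Gaussian fourth-moment formula gives
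$$V(A^{jk})=\Theta_{jj}\Theta_{kk}+(2+\Sigma_{jk}^2)\Theta_{jk}^2\quad(j\ne k),\qquad V(A^{jj})=4\Theta_{jj}(\Theta_{jj}-1).$$
The remaining claims follow from $\Theta_{jj}\ge1$ and $\|\Theta_{*j}\|_2^2=(\Theta^2)_{jj}\le\Theta_{jj}/\lambda_{\min}$. $\square$

### 5.3 Proof of Theorem 4.5

Lemma 5.4 and Theorem 4.2 give (4.1). Inequality (4.2) follows from (3.2) and $N\operatorname{Var}L_1\ge\zeta_1$.

For sharpness, take $d=4$, a constant radius, and $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$, with $\varepsilon=1+3\rho\downarrow0$. Then $\kappa\asymp1/\varepsilon$ and $\varepsilon\Theta\to\mathbf 1\mathbf 1^\top/4$. Equality holds in (1.2), so $\zeta_1(A^{12};1)\asymp\varepsilon^{-2}$.

On the other hand, $\varepsilon^2A^{12}\to\mathbf 1\mathbf 1^\top/16$. Thus $\varepsilon^4\zeta_2(A^{12})$ tends to a positive multiple of the variance of $(\sum_p\operatorname{sign}Y_p)^2$, where $Y$ is a nondegenerate Gaussian vector in the hyperplane $\sum_pY_p=0$. This square takes each of the values $0$ and $4$ with positive probability. Hence $\zeta_2/\zeta_1\asymp\kappa^2$, which proves sharpness in (4.1).

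For (4.2), fix $n$ and let $m\to\infty$. By (3.2), the ratio of the two variances tends to $1+(\zeta_2/(2\zeta_1)-1)/(n-1)$. $\square$

### 5.4 Proof of Theorem 4.7

We use the debiasing argument of Xu, Tian and Gu (2016), keeping the errors uniform over machines. Constants depend only on $K$. Put $\delta=\sqrt{\log(dN)/n}$. By assumption $\sqrt Ns\delta^2\to0$, which implies $s\delta\to0$ and $n\to\infty$.

Let $Z_i=\langle A^{jk},M(X_i)\rangle$, so that $|Z_i|\le2\pi K^2$. Hoeffding's inequality for U-statistics gives
$$\mathbb P\big(|\widehat\tau^{(l)}_{pq}-\tau_{pq}|>4\delta\big)\le2(dN)^{-8/3}.$$
Apply Hoeffding's inequality also to the averages in $\widehat M^i$, conditionally on $X_i$, and to the local averages of $Z_i^2$. By a union bound, with probability tending to one, for all $l$ and $i$,
$$\|\widehat\tau^{(l)}-\tau\|_{\infty,\infty}\le4\delta,\qquad\|\widehat M^i-M(X_i)\|_{\infty,\infty}=O(\delta),\qquad\frac1n\sum_{i\text{ on }l}Z_i^2=\sigma_{jk}^2+O(\delta).$$
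We work on this event and suppress $l$.

Let $E=\widehat\Sigma-\Sigma$ and $\Delta=\widehat\Theta-\Theta$. Since $\|E\|_{\infty,\infty}\le2\pi\delta$, the matrix $\Theta$ is feasible for CLIME. So each column of the minimizer $\Omega$ has $\ell_1$ norm at most that of the corresponding column of $\Theta$. Also, $\Omega-\Theta=\Theta(\widehat\Sigma\Omega-I-E\Omega)$ has entries $O(\delta)$. Symmetrization preserves both properties, and hence
$$\|\Delta\|_{\infty,\infty}=O(\delta),\qquad\|\Delta\|_1\le2s\|\Delta\|_{\infty,\infty}=O(s\delta).$$
It follows that $\widehat\sigma_{jk,l}^2=\sigma_{jk}^2+O(s\delta)$. Entrywise,
$$2\widehat\Theta-\widehat\Theta\widehat\Sigma\widehat\Theta-\Theta=-\widehat\Theta E\widehat\Theta-\Delta\Sigma\Delta=-\Theta E\Theta+O(s\delta^2),$$
where we used $|(\Delta\Sigma\Delta)_{jk}|\le K\|\Delta\|_1\|\Delta\|_{\infty,\infty}$. Expanding the sine and averaging over machines gives $\bar\Theta_{jk}-\Theta_{jk}=-L_m(A^{jk})+O(s\delta^2)$.

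Since $\zeta_2(A^{jk})\le\pi^2K^4$, equation (3.2) now yields
$$\sqrt N(\bar\Theta_{jk}-\Theta_{jk})=-N^{-1/2}\sum_iZ_i+o_p(1).$$
By Corollary 4.3, $\operatorname{Var}Z_i=\sigma_{jk}^2\ge5/12$. The Berry–Esseen theorem therefore applies uniformly, and $\max_l|\widehat\sigma_{jk,l}/\sigma_{jk}-1|\to0$ in probability. Slutsky's theorem completes the proof. $\square$

## 6 Application to Gaussian Graphical Models and Scale Mixtures

Gaussian and nonparanormal graphical models have $\xi=\chi_d$. Gaussian scale mixtures, including the multivariate $t$ laws, have $\xi=T\chi_d$ with an independent $T>0$. In this class the minimizer can be identified for every $d$ and $\Sigma$.

**Theorem 6.1.** For every $d\geq 2$, every $\Sigma$, every $T$ and every symmetric $A$,
$$\zeta_1(A;T\chi_d)\ge\zeta_1(A;\chi_d)\ge V(A).$$
The first inequality is strict unless $T$ is constant or $A$ is diagonal. The infimum of $\zeta_1(A;\chi_d)/V(A)$ over $\Sigma$ and nondiagonal $A$ tends to one as $d\to\infty$.

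*Proof.* Let $v_r$ be the variance of the component of $g(G)$ in the Wiener chaos of order $2r$. Lemma 5.3 gives $v_1=4V(A)$. With $\varrho=T^2/(T^2+T'^2)$, the kernel equals $g(\sqrt\varrho\,G-\sqrt{1-\varrho}\,G')$. Mehler's formula, Jensen's inequality and $\mathbb E\varrho=1/2$ give
$$\zeta_1(A;T\chi_d)=\sum_{r\ge1}v_r\,\mathbb E\big(\mathbb E[\varrho^r\mid T]\big)^2\ge\sum_{r\ge1}4^{-r}v_r=\zeta_1(A;\chi_d)\ge V(A).$$
The function $\mathbb E[\varrho\mid T]$ is strictly increasing in $T$, so the term $r=1$ gives the claimed strictness.

The same expansion gives $\zeta_1(A;\chi_d)/V(A)\le\zeta_2(A)/v_1$. It therefore suffices to find kernels arbitrarily close in $L^2$ to a unit vector of the second chaos.

Let $H,H'$ be independent standard Gaussian vectors in $\mathbb R^q$. The function $x_1/\|x\|_2$ is a constant multiple of the spherical average of $u_1\operatorname{sign}(u^\top x)$ over $u$. It is thus an $L^2$ limit of finite sums $f(x)=\sum_p\alpha_p\operatorname{sign}(u_p^\top x)$. Also, $\sqrt q\,H_1/\|H\|_2-H_1\to0$ in $L^2$ as $q\to\infty$. So $f(H)f(H')$ can be made arbitrarily close to $H_1H_1'$.

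Adding small independent Gaussian noise to the variables $u_p^\top H$ and $u_p^\top H'$ makes their correlation matrix nonsingular, and changes the kernel arbitrarily little in $L^2$. Appending independent coordinates gives an example in every larger dimension. $\square$

**Remark 6.2.** An interval for $\Theta_{jk}$, $j\neq k$, calibrated with the nonparanormal variance formula is therefore asymptotically too short at every other fixed Gaussian scale mixture, whatever the graph.

## 7 Conclusions

In dimension at least three, the Hájek projection of Kendall's tau cannot degenerate under any transelliptical law with nonsingular $\Sigma$. Its covariance is at least $c_d$ times the Gaussian benchmark, and the worst-case relative cost of splitting the sample is of order $\kappa^2/n$.

Two refinements remain open. We have not shown that the constant radius is the exact minimizer when $d$ is odd and $\kappa^2>2^d/(320d)$, a range that includes all odd $d\le11$. There we prove minimality only up to the error $4^{-d}\zeta_2$. We also have not determined the best constant in Theorem 4.2 for finite $d$ other than $2$ and $4$.

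## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 5.1

Given the radii, $\xi U-\xi'U'$ is rotation invariant and almost surely nonzero. Its direction is therefore uniform, which gives the formula for $\zeta_2$.

Extend functions on the sphere to be constant on rays. By the same observation, $\mathcal T_t\phi(u)=\mathbb E\phi(u-tU')$ is a contraction on $L^2$ of the sphere. It commutes with orthogonal transformations, so it acts as a scalar on the harmonics of each degree. Evaluating it on a zonal harmonic at its pole shows that the scalar in degree $2r$ is $\gamma_r(t)$.

Since $X$ and $(\xi,U)$ determine each other,
$$\mathbb E[\langle W,S\rangle\mid X]=g_0+\sum_{r\ge1}\mathbb E[\gamma_r(\xi'/\xi)\mid\xi]\,g_r(U).$$
The claim follows from the orthogonality of the $g_r$ and the independence of $\xi$ and $U$. $\square$

### A.2 Proof of Lemma 5.2

Put $\nu=d/2$. In the triangle with vertices $0$, $U$ and $tU'$, let the respective angles be $\theta_0,\theta_1,\theta_2$. Write $c=\cos\theta_0=U^\top U'$. Then
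$$\gamma_r(t)=\mathbb EP_{2r}(\cos\theta_1),\qquad\gamma_r(1/t)=\mathbb EP_{2r}(\cos\theta_2).$$
We use the standard representations (Szegő, 1975, Chapter IV)
$$P_{2r}(\cos\theta)={}_2F_1\Big(-r,\,r+\nu-1;\,\frac{d-1}2;\,\sin^2\theta\Big)=\sum_{i=0}^r\alpha_{r,i}\cos2i\theta,\qquad\alpha_{r,i}\ge0.\tag{A.1}$$

*Part (i).* At $t=1$, the variable $\sin^2\theta_1=(1+c)/2$ has law ${\rm Beta}(\frac{d-1}2,\frac{d-1}2)$. Take expectations term by term in (A.1) and apply the Chu–Vandermonde identity. With $(x)_r$ the rising factorial,
$$b_r={}_2F_1(-r,\,r+\nu-1;\,d-1;\,1)=\frac{(\nu-r)_r}{(d-1)_r},$$
which is the stated product.

*Part (ii).* Let $r<\nu$. We first show that
$$\gamma_r(t)=\mathbb P(B_1>t^2B_2),\tag{A.2}$$
where $B_1\sim{\rm Beta}(1,\nu+r-1)$ and $B_2\sim{\rm Beta}(r,\nu-r)$ are independent.

Let $H$ be a homogeneous harmonic polynomial of degree $2r$ with $\mathbb EH(U)^2=1$. Put $\widetilde G=(G-tG')/\sqrt{1+t^2}$. The mean value property gives $\mathbb E[H(G)\mid\widetilde G]=(1+t^2)^{-r}H(\widetilde G)$. Compute $\mathbb E[H(G)H(\widetilde G/\|\widetilde G\|_2)]$ in two ways, conditioning first on the norms of $G$ and $G'$, and then on $\widetilde G$. This gives
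$$\mathbb E\big[\|G\|_2^{2r}\,\gamma_r(t\|G'\|_2/\|G\|_2)\big]=(1+t^2)^{-r}\,\mathbb E\|G\|_2^{2r}.$$
In terms of independent gamma variables $\Gamma_\alpha$ of shape $\alpha$, this reads
$$\mathbb E\,\gamma_r\big(t\sqrt{\Gamma_\nu/\Gamma_{\nu+r}}\big)=(1+t^2)^{-r}\qquad\text{for all }t>0.\tag{A.3}$$
The right side of (A.2) also satisfies (A.3). Indeed, $B_1\Gamma_{\nu+r}$ is standard exponential, and $B_2\Gamma_\nu$ is gamma of shape $r$.

The difference of the two sides of (A.2) is thus a bounded continuous function of $\log t^2$ whose convolution with the density of $\log(\Gamma_{\nu+r}/\Gamma_\nu)$ vanishes. The Fourier transform of that density is a constant times a product of two gamma functions, so it has no zeros. By Wiener's Tauberian theorem, the translates of the density span a dense subspace of $L^1(\mathbb R)$. Hence the difference is zero, which proves (A.2).

Next, $B_1$ has the law of an independent product
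$${\rm Beta}(1,r-1)\cdot{\rm Beta}(r,\nu-r)\cdot{\rm Beta}(\nu,r),$$
where the first factor is omitted if $r=1$. The middle factor is a copy of $B_2$. So $\log(B_1/B_2)$ has the law of $Z-J$, where $Z=\log B_2'-\log B_2$ is symmetric and $J>0$ is independent of $Z$. By (A.2),
$$\gamma_r(t)+\gamma_r(1/t)=\mathbb P\big(|Z-\log t^2|>J\big).\tag{A.4}$$

The density $f$ of $\log B_2$ is proportional to $e^{ry}(1-e^y)^{\nu-r-1}$ on $y<0$. If $\nu-r\ge1$, it is log-concave, and so is the density of $Z$. Otherwise $\nu-r=1/2$, and $f$ is increasing on $y<0$. Then the density $\int_{-\infty}^0f(y)f(y-x)\,dy$ of $Z$ decreases in $x>0$.

In both cases $Z$ is symmetric and unimodal. Among intervals of a given length, the one centered at zero therefore has the largest probability. So (A.4) is smallest at $t=1$, which is (ii).

*Part (iii).* Put $\omega=\theta_1-\theta_2$. Since $\theta_1+\theta_2=\pi-\theta_0$, and $\omega=0$ at $t=1$, (A.1) gives
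$$\eta_r(t)=-\sum_{i=1}^r\alpha_{r,i}\,\mathbb E\big[\cos(i(\pi-\theta_0))\,(1-\cos i\omega)\big].$$
Differentiating (A.1) twice at zero gives $\sum_ii^2\alpha_{r,i}=r(2r+d-2)/(2(d-1))$. As $1-\cos i\omega\le i^2(1-\cos\omega)$,
$$|\eta_r(t)|\le\frac{r(2r+d-2)}{2(d-1)}\,\mathbb E[1-\cos\omega],\qquad\eta_1(t)=\frac d{2(d-1)}\,\mathbb E[c(1-\cos\omega)].\tag{A.5}$$
Let $x=(1-t)^2/(1+t)^2$. The law of tangents gives $\tan^2(\omega/2)=x(1+c)/(1-c)$, so
$$1-\cos\omega=(1+c)\phi(c),\qquad\phi(c)=\frac{2x}{1+x-(1-x)c}.$$
The function $\phi$ is nondecreasing. Under the probability measure $(1+c)\,d\mathbb P$, the mean of $c$ is $\mathbb Ec^2=1/d$. Chebyshev's association inequality under this measure gives
$$\mathbb E[c(1-\cos\omega)]\ge d^{-1}\,\mathbb E[1-\cos\omega].$$
The right side is positive for $t\ne1$. Together with (A.5), this proves (iii). $\square$

### A.3 Proof of Lemma 5.3

Regard $Q=2\langle A,R\rangle$ as a quadratic form in $G$. It is traceless, because $\mathbb EQ(G)=0$.

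For symmetric $B$, let $G_\varepsilon\sim N(0,I+\varepsilon B)$, and let $\rho_{pq}(\varepsilon)$ be the correlation of $a_p^\top G_\varepsilon$ and $a_q^\top G_\varepsilon$. The arcsine formula gives $\mathbb Eg(G_\varepsilon)=(2/\pi)\sum_{p\neq q} W_{pq}\arcsin\rho_{pq}(\varepsilon)$. At $\varepsilon=0$,
$$\frac{d}{d\varepsilon}\mathbb Eg(G_\varepsilon)=2\sum_{p\ne q}A_{pq}\Big\{a_p^\top Ba_q-\tfrac12\Sigma_{pq}(a_p^\top Ba_p+a_q^\top Ba_q)\Big\}=\frac d{d\varepsilon}\mathbb EQ(G_\varepsilon).$$
The score at zero is $(G^\top BG-\operatorname{tr}B)/2$. Hence $g(G)-Q(G)$ is orthogonal to the second chaos, which is the first claim.

For traceless $B$, integrating out $\|G\|_2$ gives
$$d\,\mathbb E[g(U)\,U^\top BU]=d(d+2)\,\mathbb E[Q(U)\,U^\top BU].$$
Thus $g_1=(d+2)Q$ on the sphere, and $w_1=(d+2)^2\,\mathbb EQ(G)^2/(d(d+2))=4(d+2)V(A)/d$. $\square$

### A.4 Proof of Lemma 5.4

The second inequality follows from (3.1), so we prove the first. Write $\Lambda=\lambda_{\max}$, and let $\beta$ be a standard Brownian motion in $\mathbb R^d$ on $[0,1]$. Define the bounded continuous martingales
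$$\mu_p(t)=\mathbb E[\operatorname{sign}(a_p^\top\beta_1)\mid\mathcal F_t],$$
which start at zero. We have $d\mu_p=D_p(t)\,a_p^\top d\beta_t$, where $D_p(t)$ is a function of $t$ and $a_p^\top\beta_t$. Let $C_p(t)=\int_0^tD_p^2$ be the quadratic variation of $\mu_p$. Then $\mathbb EC_p(1)=1$, and
$$\mathbb EC_p(1)^2=2\,\mathbb E\int_0^1\big(C_p(1)-C_p(t)\big)\,dC_p=2\,\mathbb E\int_0^1(1-\mu_p^2)\,dC_p\le2.\tag{A.6}$$
Itô's formula gives $g(\beta_1)=I_1+I_2$, where
$$I_1=2\int_0^1(W\mu)^\top d\mu,\qquad I_2=\sum_{p\ne q}F_{pq},\qquad F_{pq}=W_{pq}\Sigma_{pq}\int_0^1D_pD_q\,dt .$$

**Term $I_1$.** Fix $x\in\mathbb R^d$, and let $f=x^\top\mu$. Its quadratic variation satisfies $[f]_1\le\Lambda\sum_px_p^2C_p(1)$. By (A.6), $\|[f]_1\|_{L^2}\le\sqrt2\Lambda\|x\|_2^2$.

Since $f^2$ is a submartingale, $\mathbb E\int_0^1f^2\,dC\le\mathbb E[f(1)^2C(1)]$ for every continuous adapted increasing process $C$ that starts at zero. In particular,
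$$\mathbb Ef(1)^4=6\,\mathbb E\int_0^1f^2\,d[f]\le6\,\|f(1)^2\|_{L^2}\|[f]_1\|_{L^2}.$$
Thus $\|f(1)^2\|_{L^2}\le6\sqrt2\Lambda\|x\|_2^2$, and so $\mathbb E\int_0^1f^2\,dC_p\le12\Lambda\|x\|_2^2$. Taking $x=W_{*p}$ and summing over $p$,
$$\mathbb EI_1^2\le4\Lambda\sum_p\mathbb E\int_0^1(W\mu)_p^2\,dC_p\le48\Lambda^2\|W\|_F^2\le48\pi^2\Lambda^2\|A\|_{\rm off}^2 .$$

**Term $I_2$.** We omit the pairs with $\Sigma_{pq}=0$, since $F_{pq}=0$ for them. Let $\Pi_{pq}$ be the orthogonal projection on $\operatorname{span}(a_p,a_q)$. The variable $F_{pq}$ is a function of the path $\Pi_{pq}\beta$, and (A.6) gives $\mathbb EF_{pq}^2\le2W_{pq}^2\Sigma_{pq}^2$.

Put $\alpha_{pq}=\Sigma_{pq}^2(1-|\Sigma_{pq}|)$. We have $(1-|\Sigma_{pq}|)\Pi_{pq}\preceq a_pa_p^\top+a_qa_q^\top$ and $\sum_q\Sigma_{pq}^2\le\Lambda$. Therefore
$$\sum_{p\ne q}\alpha_{pq}\Pi_{pq}\preceq2\Lambda\sum_pa_pa_p^\top\preceq2\Lambda^2I .$$
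On the Wiener chaos of order $i\ge1$, conditioning on $\Pi_{pq}\beta$ acts as $\Pi_{pq}^{\otimes i}$, and $\Pi_{pq}^{\otimes i}\preceq\Pi_{pq}\otimes I^{\otimes(i-1)}$. It follows that
$$\sum_{p\ne q}\alpha_{pq}\operatorname{Var}\mathbb E[I_2\mid\Pi_{pq}\beta]\le2\Lambda^2\operatorname{Var}I_2 .$$
Now $\operatorname{Var}I_2=\sum_{p\ne q}\operatorname{Cov}(F_{pq},\mathbb E[I_2\mid\Pi_{pq}\beta])$. The Cauchy–Schwarz inequality gives
$$\operatorname{Var}I_2\le2\Lambda^2\sum_{p\ne q}\frac{\mathbb EF_{pq}^2}{\alpha_{pq}}\le4\Lambda^2\sum_{p\ne q}\frac{W_{pq}^2}{1-|\Sigma_{pq}|}\le8\pi^2\Lambda^2\|A\|_{\rm off}^2 .$$
Since $(\sqrt{48}+\sqrt8)^2<96$, the two bounds prove the lemma. $\square$
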